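# When Does Random-Start Local Search Overtake Simulated Annealing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaillet proved that repeated-random-start local search is eventually more likely than simulated annealing to have found an optimal solution, provided that the probability of an uphill move tends to zero. In this note, for symmetric neighborhoods, we remove this proviso and determine which algorithm is ahead at a given finite time, except in near ties. It suffices to compare the success rate $1/S$ of the local search with the time average of the success rates of annealing at frozen temperatures.

For classical annealing with integer costs and any non-increasing schedule, this criterion holds from time $S$ on, up to explicit factors and the cost of a descent. For general annealing chains satisfying a positivity condition, it holds from time $S^{3/2}$ on, with factors that include the variation of the transition probabilities. Both exponents are optimal.

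We also bound the crossover time for logarithmic cooling with constant $\theta$ times Hajek's depth. For $n$ solutions and bounded degree, and apart from the cost of a descent, it is $O((nS)^\theta)$ if $\theta>1$, $O(nS\log(2+S))$ if $\theta=1$, and $O(n^\theta S)$ if $\theta<1$. The first two orders are attained, and the third is attained up to a factor $\log^2 n$.

**Keywords:** Simulated Annealing, Random Restarts, Crossover Time, Absorbing Markov Chains

## 1 Introduction

Let $\phi$ be a real cost function to be minimized over a set $\Omega$ of $n$ solutions. Throughout, the neighborhood structure is a connected undirected simple graph on $\Omega$ with maximum degree $d$. We put $h=\max\phi-\min\phi$.

Let $\Omega_{opt}$ be the set of optimal solutions, and let $\Omega^a$ be the set of solutions joined to $\Omega_{opt}$ by a path of non-increasing cost. As in [10], we assume $\Omega^a\ne\Omega$, so that $n\ge3$ and $d\ge 2$. The *depth* of the problem is

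$$D=\max_{x\in\Omega}\ \min_{\text{paths }\Gamma\text{ from }x\text{ to }\Omega_{opt}}\ \max_{y\in\Gamma}\ (\phi(y)-\phi(x)).$$

This is the critical constant of Hajek [8]. Taking for $x$ a cheapest solution outside $\Omega^a$ shows that $D>0$.

Jaillet [10] showed that the first of the two algorithms below eventually overtakes the second. His argument counts every uphill move as a possible success for annealing. It therefore cannot detect when annealing is ahead, and its threshold can be superpolynomial in the true crossover time. Theorem 1 replaces it by a two-sided criterion at finite times. Theorem 2 bounds the crossover time in terms of the depth, and Theorem 3 shows in what sense both results are sharp.

### 1.1 Repeated-random-start local search

A *run* draws a uniform solution and makes strictly improving moves until none is available. The pivot rule is arbitrary and may be randomized. The algorithm performs independent, identically distributed runs.

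Drawing a solution takes $r\ge1$ elementary steps, and examining a neighbor takes one. Let $L$ bound the length of a run. For integer costs one can take $L=r+(h+1)d$.

Let $p\in[1/n,1-1/n]$ be the probability that a run finds an optimum. Let $f_j$ be the probability that it fails and lasts $j$ steps. Define $\rho>0$ and $S$ by

$$\sum_j f_je^{\rho j}=1,\qquad S=1/\rho .$$

Then $-\log(1-p)/L\le\rho\le-\log(1-p)/r$. In particular $1/\log n\le S\le L/p$.

### 1.2 Generalized simulated annealing

Asymptotic comparisons close to that of [10] are due to Ferreira and Žerovnik [6] and to Jacobson and Yücesan [9]. See also [7], and see [11] for diffusions. Perron eigenvalues are used in [15] to describe the failure probability of homogeneous and restarted searches. Escape estimates for annealing, with constants depending on the landscape, are given in [3, 8].

Averaging an instantaneous eigenvalue is a familiar approximation for systems that change slowly compared with their relaxation time [1, 2, 13]. Lemmas 2–4 give error bounds for it that involve no relaxation time or spectral gap. To our knowledge these bounds, and the resulting comparisons, are new.

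We model annealing as a Markov chain that starts from a uniform solution and uses a transition matrix $P_t$ for its $t$-th attempted move. It either moves to a neighbor or stays put. We assume the following *positivity condition*:

> $P_t(x,y)>0$ for all neighbors $x,y$, and the set of $x$ with $P_t(x,x)>0$ does not depend on $t$.

Uphill probabilities need not tend to zero.

The chain is *reversible* if $P_t(x,y)=w_t(x,y)/m_t(x)$, where the weights $w_t$ are symmetric and $m_t(x)=\sum_yw_t(x,y)$. It is *classical* if, for neighbors $x,y$ and temperatures $T_t=1/\beta_t\in(0,\infty)$,

$$P_t(x,y)=\frac{e^{-\beta_t(\phi(y)-\phi(x))^+}}{\deg x}.$$

The classical chain satisfies the positivity condition. It is reversible, with $m_t(x)=\deg(x)e^{-\beta_t\phi(x)}$ and $w_t(x,y)=e^{-\beta_t\max(\phi(x),\phi(y))}$ for neighbors.

### 1.3 Success and success rates

The local search succeeds when it visits $\Omega_{opt}$. Annealing succeeds when it visits a target $A$. All results hold both for $A=\Omega_{opt}$ and for $A=\Omega^a$, which is the "super power" version of [10].

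Let $F_1(N)$ and $F_2(N)$ be the probabilities that the local search and annealing, respectively, have not succeeded after $r+N$ elementary steps. In that time annealing attempts $N$ moves. Put $H_i=-\log F_i$. The *crossover time* $N_0\le\infty$ is the least integer such that $F_1(N)\le F_2(N)$ for all $N\ge N_0$.

For a connected component $C$ of $\Omega\setminus A$, let $K_t$ be the restriction of $P_t$ to $C$. We ignore components with $K_t=0$, since they contribute nothing to $F_2(N)$ for $N\geq1$. We assume that some component remains, as is always the case for the classical chain. Write the spectral radius of $K_t$ as $e^{-\lambda_t^C}$, and set

$$\Lambda(N)=\min_C\sum_{t=1}^N\lambda_t^C .$$

Thus $\lambda^C_t$ is the rate at which annealing would succeed from $C$ if its temperature were frozen at time $t$.

Let $\ell\ge1$ be an integer bounding the diameters of the components. If the whole graph has diameter $\ell_0$, one can take $\ell=2\ell_0d|A|$, because each component is covered by at most $d|A|$ of its own balls of radius $\ell_0-1$. With maxima taken over positive entries, define

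$$b_N=\max_{t\le N}\max_{x,y}\log\frac1{P_t(x,y)},\qquad g_N=\ell b_N+\log n,\qquad V_N=\sum_{t<N}\max_{x,y}\Big|\log\frac{P_{t+1}(x,y)}{P_t(x,y)}\Big|.$$

For a reversible chain, $U_N$ is defined like the variation $V_N$, with $w$ in place of $P$. We often omit the indices $N$ and $C$.

## 2 Analysis of the algorithms

Fix a component $C$. For an interval of times $I=(s,s']$ and $x\in C$, write

$$H_I(x)=-\log\,(K_{s+1}\cdots K_{s'}\mathbf 1)(x),\qquad \Lambda_I=\sum_{t\in I}\lambda_t .$$

Bounds on $H_I(x)$ that are uniform in $x$ add over consecutive intervals. By cutting greedily, an interval of variation $V$ splits into at most $1+V/\eta$ *blocks*, each of internal variation at most $\eta$.

We need three more elementary facts. First, with the minimum taken over the solutions of all components,

$$0\le H_2(N)-\min_xH_{(0,N]}(x)\le\log n. \tag{1}$$

Second, a positive Perron vector $\psi$ of $K_s$ satisfies $\psi(x)\ge K_s\psi(x)\ge e^{-b}\psi(y)$ for neighbors $x,y\in C$. Hence $\max\psi/\min\psi\le e^{g}$, and for all $j\geq0$,

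$$\big|-\log (K_s^j\mathbf 1)(x)-j\lambda_s\big|\le g. \tag{2}$$

Third, let $Q_t$ be stochastic matrices on a set $W$, with $Q_t(x,y)=0$ whenever $P_t(x,y)=0$. Put $E_t(x)=\sum_yQ_t(x,y)\log(Q_t(x,y)/P_t(x,y))\ge0$. Jensen's inequality on paths gives

$$-\log \Pr\nolimits_x(\text{the $P$-chain stays in }W)\le \mathbb E_x^Q\sum_t E_t(\text{position before step }t). \tag{3}$$

This is the change of measure underlying the Donsker–Varadhan formula [5].

**Lemma 1** *For every $N\ge 0$, we have $|H_1(N)-\rho N|\le2\rho L$.*

**Proof:** This is a standard renewal argument. Let $\bar F(i)$ be the failure probability after $i$ elementary steps, with $\bar F(i)=1$ for $i\le0$. For $i\ge1$ we have $\bar F(i)\ge\sum_jf_j\bar F(i-j)$, with equality for $i>L$. The sequence $e^{-\rho i}$ satisfies this recurrence with equality.

The bound $\bar F(i)\ge e^{-\rho(i+L)}$ holds for $-L<i\le0$, and the bound $\bar F(i)\le e^{-\rho(i-L)}$ holds for $i\le L$. Both extend to larger $i$ by induction. Take $i=r+N$ and use $r\le L$. $\square$

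**Lemma 2** *Let $0<\gamma<1$, $\eta>0$ and $\Delta=g(1+V/\eta)+N\eta^2/(2\gamma)$. For $I=(0,N]$ and $x\in C$,*

$$(1-\gamma)\Lambda_I-\Delta\le H_I(x)\le\frac{\Lambda_I+\Delta}{1-\gamma}.$$

**Proof:** Take a block $J$ of $j$ steps and a time $s\in J$. Let $\mathbb P$ be the law of the chain on $J$ started at $x$, and let $\mathbb P'$ be its law when every step uses $P_s$. We compare them by a device also used for Rényi divergences in [12].

The variable $Z=\log(d\mathbb P/d\mathbb P')$ is a sum of $j$ increments in $[-\eta,\eta]$. Under $\mathbb P'$ their conditional means are non-positive. Hoeffding's lemma gives $\mathbb E'e^{Z/\gamma}\le e^{j\eta^2/(2\gamma^2)}$. By Hölder's inequality,

$$\mathbb P(\text{stay in }C)\le \mathbb P'(\text{stay in }C)^{1-\gamma}\,e^{j\eta^2/(2\gamma)}.$$

The same holds with the two laws exchanged. From (2) we obtain

$$H_J(x)\ge(1-\gamma)j\lambda_s-g-\frac{j\eta^2}{2\gamma},\qquad (1-\gamma)H_J(x)\le j\lambda_s+g+\frac{j\eta^2}{2\gamma}.$$

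Choose $s$ to maximize $\lambda_s$ in the first inequality and to minimize it in the second. Then sum over the blocks. $\square$

For reversible chains, the error term proportional to $N$ can be removed.

**Lemma 3** *Let the chain be reversible and let $0<\eta\le1/10$. For $I=(0,N]$ and $x\in C$,*

$$\Lambda_I-U-g/2\le H_I(x)\le(1+10\eta)\Lambda_I+2g(1+U/\eta).$$

**Proof:** Let $u_t$ be the $t$-th term of $U$. On $L^2(m_t)$, the matrix $K_t$ is self-adjoint with norm $e^{-\lambda_t}$. Passing between $m_t$ and $m_{t+1}$ changes norms by a factor at most $e^{u_t/2}$. Therefore

$$\sqrt{m_1(x)}\,e^{-H_I(x)}\le e^{-\Lambda_I+U/2}\sqrt{m_N(C)}\le e^{-\Lambda_I+U}\sqrt{m_1(C)}.$$

For neighbors, $m_1(y)/m_1(x)=P_1(x,y)/P_1(y,x)\le e^b$, so $m_1(C)\le e^gm_1(x)$. This proves the lower bound. It applies equally to any subinterval, with that subinterval's variation in place of $U$.

For the upper bound, it suffices to prove that

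$$H_J(x)\le(1+10\eta)\Lambda_J+2g \tag{4}$$

for every block $J$ on which the weights have variation at most $\eta$. If $J$ has at most $\ell$ steps, a single walk in $C$ gives $H_J(x)\le \ell b$. Otherwise, let $J'$ be $J$ without its first $\ell$ steps.

Choose $s\in J'$ minimizing $\lambda_s$. Let $\psi$ be the positive Perron vector of $K_s$, extended by zero outside $C$. For $t\in J'$ put

$$\alpha_t=\sum_{x,y\in\Omega}w_t(x,y)\psi(x)\psi(y),\qquad \mathcal E_t=\frac12\sum_{x,y\in\Omega}w_t(x,y)(\psi(x)-\psi(y))^2 .$$

Then $\alpha_t+\mathcal E_t=\sum_x m_t(x)\psi(x)^2$, and so $\lambda_s=\log(1+\mathcal E_s/\alpha_s)$. Both sums have non-negative terms, whence $\mathcal E_t/\alpha_t\le e^{2\eta}\mathcal E_s/\alpha_s$. By concavity,

$$\log(1+\mathcal E_t/\alpha_t)\le e^{2\eta}\lambda_s\le e^{2\eta}\lambda_t. \tag{5}$$

Define on $C$

$$Q_t(x,y)=\frac{K_t(x,y)\psi(y)}{K_t\psi(x)},\qquad \mu_t(x)=\frac1{\alpha_t}\sum_yw_t(x,y)\psi(x)\psi(y).$$

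The matrix $Q_t$ is reversible for the probability $\mu_t$, and $\mu_t\le e^{2u_t}\mu_{t+1}$. Start the $Q$-chain from the first of these probabilities, which we call $\mu$. By induction, its law before step $t$ is at most $e^{2\eta}\mu_t$. Stationarity and Jensen's inequality give

$$\sum_x\mu_t(x)E_t(x)=\sum_x\mu_t(x)\log\frac{\psi(x)}{K_t\psi(x)}\le\log(1+\mathcal E_t/\alpha_t).$$

Since $E_t\ge0$, inequalities (3) and (5) yield

$$\sum_y\mu(y)H_{J'}(y)\le e^{4\eta}\Lambda_{J'}\le(1+5\eta)\Lambda_{J'}. \tag{6}$$

It remains to pass from this average to a given starting point $x$. Let $R$ be the set of solutions that the chain can reach from $x$ in exactly $\ell$ steps within $C$. If $K_t(y,y')>0$, then $y$ or $y'$ lies in $R$: follow a shortest path to $y$, then alternate between $y'$ and $y$. Since $\mu$ is the marginal of a symmetric law on such pairs, $\mu(R)\ge1/2$.

By the lower bound, the function $H_{J'}-\Lambda_{J'}+\eta+g/2$ is non-negative. By (6), its $\mu$-mean is at most $5\eta\Lambda_{J'}+\eta+g/2$. At some $y\in R$ it is at most twice this value, that is,

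$$H_{J'}(y)\le(1+10\eta)\Lambda_{J'}+\eta+g/2 .$$

The chain goes from $x$ to $y$ within $C$ in the first $\ell$ steps with probability at least $e^{-g}$. As $g\ge1$, this proves (4). $\square$

Under fast cooling, $g_N$ and $U_N$ grow rapidly. The next lemma removes them for the classical chain.

**Lemma 4** *Let the chain be classical, with integer costs and non-increasing temperatures. Let $0<\eta\le1/10$, $0<\xi\le1$ and $B=\log(n(2+T_1)/\xi)$. Then, with an absolute implied constant,*

$$|H_2(N)-\Lambda(N)|\le10\eta\Lambda(N)+\xi N+O(\ell h^2B^2/\eta).$$

**Proof:** By (1), it suffices to compare $\min_{x\in C}H_{(0,N]}(x)$ with $\Lambda_{(0,N]}$ in each component $C$. If no solution of $C$ has a costlier neighbor, then $K_t$ is constant and its positive entries are at least $1/d$. In that case (2) holds with error $\ell\log d$, and we are done. So assume that some $v\in C$ has a costlier neighbor.

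Normalize $\min\phi=0$. Put $\delta=\xi/(10d)$ and $\beta^*=2\log(1/\delta)=O(B)$. Let $\tau$ be the number of times $t\le N$ with $\beta_t\le\beta^*$.

At inverse temperature $\beta$, each positive transition probability is at least $d^{-1}\min(e^{-\beta h},1-e^{-\beta})$. The logarithm of each positive weight has $\beta$-derivative in $[-h,1/\beta]$. Hence $U_\tau=O(hB)$, and the quantity $g$ is at most some $\bar g=O(\ell hB)$, both on $(0,\tau]$ and at $\beta^*$.

Now consider $I=(\tau,N]$. Write $K(\beta)$ and $\lambda(\beta)$ for the matrix and its rate, including the limit $\beta=\infty$. The matrix $K(\beta)$ has the same spectral radius as the symmetric matrix with entries $\sqrt{K(\beta)(x,y)K(\beta)(y,x)}$. This follows by similarity for finite $\beta$, and by continuity at $\infty$.

For $\beta\ge\beta^*$, the symmetric matrix differs from its limit by at most $\delta/\sqrt{\deg x\deg y}$ on edges and by at most $\delta^2$ on the diagonal. The difference thus has norm at most $2\delta$. Since $e^{-\lambda(\infty)}\ge K(\infty)(v,v)\ge1/d$, we get

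$$|\lambda(\beta)-\lambda(\infty)|\le4d\delta .$$

For $\beta\geq\beta^*$ we also have, entry by entry,

$$(1-\delta^2)K(\infty)\le K(\beta)\le(1-\delta^2)^{-1}K(\beta^*).$$

The right inequality and (2) give $H_I(x)\ge\Lambda_I-\xi N-\bar g$ for all $x\in C$. Together with Lemma 3 on $(0,\tau]$, this proves the lower bound.

The left inequality gives $H_I(y)\le\Lambda_I+\xi N$ at a point $y$ where a non-negative Perron vector of $K(\infty)$ is largest. If $\tau\ge2\ell$, apply Lemma 3 on $(0,\tau-2\ell]$, and then go to $y$ in exactly $2\ell$ steps, passing through $v$ and waiting there as needed. If $\tau<2\ell$, start at the origin of any $\tau$-step walk in $C$ that ends at $y$. Either walk has probability at least $e^{-2\bar g}$, which proves the upper bound. $\square$

For the classical chain, put

$$M=2nd,\qquad \kappa=2\log d+\log(1+2T_1/D).$$

**Lemma 5** *For the classical chain with real costs and non-increasing temperatures,*

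$$H_2(N)\le\log M+\kappa\sum_{t=1}^N\min(1,Me^{-D/T_t}).$$

**Proof:** Let $z$ attain the maximum defining $D$, and normalize $\phi(z)=0$. Let $W$ be the set of solutions joined to $z$ by a path on which $\phi<D$. Every path from $W$ to $\Omega_{opt}$ reaches cost at least $D$. Hence $W\cap\Omega^a=\emptyset$, and the maximality of $D$ gives $\phi\ge0$ on $W$. Neighbors of $W$ outside $W$ have cost at least $D$.

On $W$ we have $m_{t+1}\le m_t\le d$, and $m_N(z)\ge1$. So for a trajectory $x_0,\dots,x_N=z$ in $W$,

$$\prod_{t=1}^NP_t(x_{t-1},x_t)=\frac{m_N(z)}{m_1(x_0)}\prod_{t<N}\frac{m_t(x_t)}{m_{t+1}(x_t)}\prod_{t=1}^NP_t(x_t,x_{t-1})\ge\frac1d\prod_{t=1}^NP_t(x_t,x_{t-1}).$$

Thus $F_2(N)$ is at least $1/M$ times the probability that the chain started at $z$ and using $P_N,\dots,P_1$, in this order, stays in $W$. We apply (3) to this reversed chain.

Let $\chi_t(x)=P_t(x,\Omega\setminus W)$. Define $Q_t$ on $W$ as follows.

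- If $\phi(x)<D/2$, replace every exit from $W$ by a stay at $x$. If there is no exit, $E_t(x)=0$. Otherwise, exits climb by at least $D/2$, so $s=\chi_t(x)/P_t(x,x)\le1/(e^{\beta_tD/2}-1)\le2T_1/D$. Then $E_t(x)=\chi_t(x)(1+1/s)\log(1+s)\le\chi_t(x)(1+\log(1+s))$.
- If $\phi(x)\ge D/2$, condition the step on staying in $W$. Since $x\ne z$, it has a neighbor in $W$, so $\chi_t(x)\le1-1/d$. By convexity, $E_t(x)=-\log(1-\chi_t(x))\le2\chi_t(x)\log d$.

In both cases $E_t\le\kappa\chi_t\le\kappa$.

The matrix $Q_t$ is reversible for a measure $\tilde m_t\le m_t$. In the first case $\tilde m_t(x)=m_t(x)$, and in the second

$$\tilde m_t(x)=\deg(x)e^{-\beta_t\phi(x)}-\sum_{y\sim x,\ y\notin W}e^{-\beta_t\phi(y)}.$$

This measure is non-increasing in $\beta$ for $\beta\ge2/D$, because $v\mapsto ve^{-\beta v}$ then decreases on $[D/2,\infty)$.

The times with $\beta_t\ge2/D$ come first in the reversed order, and $\tilde m_N(z)\ge1$. By induction, at each such time the law of the $Q$-chain before it uses $Q_t$ is at most $\tilde m_t$. The corresponding term of (3) is therefore at most

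$$\kappa\sum_{x\in W}m_t(x)\chi_t(x)\le\kappa Me^{-\beta_tD}.$$

At the remaining times $Me^{-\beta_tD}\ge12e^{-2}>1$, and the bound $E_t\le\kappa$ suffices. $\square$

We can now compare the two algorithms.

**Theorem 1** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1$ and $N\ge cL/\varepsilon$, and assume one of the following:*

*(a) $N\ge c\,\varepsilon^{-2}g_N(1+V_N)\,(S+S^{3/2})$;*

*(b) the chain is reversible and $N\ge c\,\varepsilon^{-2}g_N(1+U_N)\,S$;*

*(c) the chain is classical, with integer costs and non-increasing temperatures, and*

$$N\ge c\,\varepsilon^{-2}\,\ell h^2\log^2\!\big(n(2+T_1)(1+S)/\varepsilon\big)\,S .$$

*Then*

$$\Lambda(N)\le(1-\varepsilon)\rho N\ \Longrightarrow\ F_1(N)\le e^{-\varepsilon\rho N/2}F_2(N), \tag{7}$$

$$\Lambda(N)\ge(1+\varepsilon)\rho N\ \Longrightarrow\ F_2(N)\le e^{-\varepsilon\rho N/2}F_1(N). \tag{8}$$

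**Proof:** In case (a), use (1) and Lemma 2 with $\gamma=\varepsilon/16$ and $\eta=\varepsilon\sqrt\rho/16$. Then $N\eta^2/(2\gamma)=\varepsilon\rho N/32$. In case (b), use (1) and Lemma 3 with $\eta=\varepsilon/80$. In case (c), use Lemma 4 with $\eta=\varepsilon/80$ and $\xi=\varepsilon/(16(1+S))$. For $c$ large enough, each case gives

$$|H_2(N)-\Lambda(N)|\le\frac\varepsilon8\big(\Lambda(N)+\rho N\big).$$

Lemma 1 gives $|H_1(N)-\rho N|\le\varepsilon\rho N/8$. The hypothesis of (7) now implies $H_2(N)\le(1-3\varepsilon/4)\rho N$, and that of (8) implies $H_2(N)\ge(1+5\varepsilon/8)\rho N$. Both conclusions follow. $\square$

The threshold in (c) depends on the schedule only through $T_1$. Beyond it, and beyond $cL/\varepsilon$, the theorem leaves open only the times at which $\Lambda(N)/N$ is within a factor $1\pm\varepsilon$ of $\rho$.

To relate this to [10], let $q_t$ be the least probability, over all solutions, of not moving uphill at time $t$. The set $\Omega\setminus\Omega^a$ can be left only by an uphill move, so $\Lambda(N)\le\sum_{t\le N}\log(1/q_t)$. For positive $q_t$, the hypothesis $q_t\to1$ of [10] thus puts us in the extreme case $\Lambda(N)=o(N)$ of (7).

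The theorem of [10] does not use our positivity or variation conditions. Without them, its bound $F_2(N)\ge n^{-1}\prod_{t\le N}q_t$ and Lemma 1 still give $N_0<\infty$ whenever all $q_t>0$ and $\limsup N^{-1}\sum_{t\le N}\log(1/q_t)<\rho$.

The next result requires no knowledge of the eigenvalues.

**Theorem 2** *Let the chain be classical, with real costs and non-increasing temperatures. Then $F_1(N)\le F_2(N)$ whenever*

$$N\ge2L+S\log M+\kappa S\sum_{t=1}^N\min(1,Me^{-D/T_t}). \tag{9}$$

*In particular, $N_0<\infty$ if $\lim_t T_t<D/\log(\kappa MS)$. If $T_t=\theta D/\log(t+1)$ with $\theta>0$, then $\kappa=O_\theta(\log d)$ and*

$$N_0\le4L+\begin{cases}O_\theta(\kappa SM^\theta),&\theta<1,\\ O(\kappa SM\log(2+\kappa S)),&\theta=1,\\ O_\theta((\kappa SM)^\theta),&\theta>1.\end{cases}$$

**Proof:** The first claim follows from Lemmas 1 and 5. The second follows on dividing (9) by $N$ and letting $N\to\infty$.

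For the logarithmic schedule, the sum in (9) is at most $\int_0^N\min(1,Mt^{-1/\theta})\,dt$. In the three cases, this integral is at most

$$\frac{M^\theta}{1-\theta},\qquad M\Big(1+\log^+\frac NM\Big),\qquad\frac{\theta}{\theta-1}MN^{1-1/\theta}.$$

Since $\kappa\geq1$ and $SM\ge1$, the last two terms of (9) total at most $N/2$ for every $N$ beyond the stated bound. The first term is at most $N/2$ once $N\ge4L$. $\square$

**Theorem 3** *Fix $\sigma\in(0,1]$ and $\theta>0$. There are problems with $n\to\infty$, $d=3$, integer costs, $L=O(\log n)$ and $S=n^{\sigma+o(1)}$ on which the classical chain has the following two properties.*

*(i) At some constant temperature $D/(\log(nS)-O(1))$, we have $N_0=\infty$.*

*(ii) For $T_t=\theta D/\log(t+1)$, the crossover time is at least a positive constant times $Sn^\theta/\log^2n$ if $\theta<1$, $Sn\log S$ if $\theta=1$, and $(Sn)^\theta$ if $\theta>1$.*

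*The constants depend only on $\sigma$ and $\theta$. Moreover, the exponent $3/2$ of $S$ in Theorem 1(a) and the exponent $1$ in Theorem 1(b),(c) cannot be lowered.*

**Proof:** We take $A=\Omega_{opt}$. Enlarging $A$ only decreases $F_2$, so (i) and (ii) then also hold for $A=\Omega^a$.

*The problems.* Take two complete binary trees of depth $k$, with roots $z$ and $y$, and identify corresponding leaves. This is the graph studied in [4]. Give each vertex its depth as cost. Attach a path $y,y',o$ with $\phi(y')=1$ and $\phi(o)=-1$. Finally, make $o$ the root of a third complete binary tree, of depth $j=\lfloor(1-\sigma)k\rfloor$, whose vertices at depth $i$ cost $i-1$. Set $r=k$.

Then $n\asymp2^k$, $D=k$ and $L,\ell,h=O(k)$. A run succeeds from the third tree, possibly from $y'$, and from nowhere else. Hence $p\asymp2^{j-k}$, $p\le 1/2$ and $S\asymp k2^{k-j}$.

*Their rates.* Let $\beta\ge\log2$, $a=2e^{-\beta}\le1$ and $G=\sum_{i=0}^ka^i$. We claim that every component satisfies

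$$\lambda(\beta)\ge\frac{a^k}{42\,G^2}. \tag{10}$$

Divide a component into layers according to the distance from $o$. By symmetry, its Perron vector has a constant value $\psi_i$ on layer $i$. Let $R_i$ be the sum of the reciprocals of the total weights between consecutive layers, from layer $i$ to $o$. With $\mathcal E$ as in Lemma 3, the Cauchy–Schwarz inequality gives $\psi_i^2\le R_i\mathcal E$. Thus

$$\lambda\ge1-e^{-\lambda}=\frac{\mathcal E}{\sum_xm(x)\psi(x)^2}\ge\Big(\sum_i m(\text{layer }i)\,R_i\Big)^{-1}.$$

Between $z$ and $o$ the total weights are $a,\dots,a^k,a^k,\dots,a,a/2,a/2$. So in that component $R_i\le6Ga^{-k}$, and the total mass is at most $7G$. In either half of the third tree, layer $i$ has mass at most $3a^{i-1}$ and $R_i\le Ga^{1-i}$. The sum is then at most $3kG\le3G^2a^{-k}$. This proves (10). Note that $G\le k+1$ always, and that $G=O(1)$ when $a^k\le S^{-1/2}$.

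*Part (i).* Choose $\beta$ so that $a^k=c'/S$, with $c'$ a large constant. For large $k$, (10) gives $\lambda\ge2\rho$, and $\beta D=\log(2^kS/c')$. Apply (8) with $\varepsilon=1$.

*Part (ii).* Now $a_t^k=2^k(t+1)^{-1/\theta}$. For $\varepsilon=1$, the threshold in Theorem 1(c) is $O(k^5S)$. It therefore suffices to find $N$ of the claimed order with $\Lambda(N)\ge2N/S$. Below, $c'>0$ depends only on $\sigma$ and $\theta$, then $\gamma>0$ is chosen small, and then $k$ large.

- If $\theta<1$, the times with $2^{\theta k}\le t+1\le2^{\theta k+1}$ contribute at least $c'2^{\theta k}/k^2$ to $\Lambda$. Take $N=\lfloor\gamma S2^{\theta k}/k^2\rfloor$.
- If $\theta=1$, the times with $2^k\sqrt S\le t+1\le2^kS$ contribute at least $c'2^k\log S$. Take $N=\lfloor\gamma S2^k\log S\rfloor$.
- If $\theta>1$, take $N=\lfloor\gamma(2^kS)^\theta\rfloor$. The times in $[N/2,N]$ contribute at least $c'\gamma^{-1/\theta}N/S$.

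*The exponent $1$.* Take $\sigma=1$ and the constant inverse temperature $\beta=2$. By (1), (2) and Lemma 5, the constant ratio $\Lambda(N)/N$ is $O(2^ke^{-2k})=o(\rho)$.

In the glued trees, the depth has a downward drift bounded away from zero until the chain reaches $y$ or $z$. By symmetry, the chain reaches $y$ within $O(k)$ steps with probability bounded below. It then reaches $o$ in two steps with constant probability.

So at $N=\lfloor\gamma S\rfloor$, for large $k$, we have $F_2(N)\le1-c'$ with $c'>0$ independent of $\gamma$. Lemma 1 gives $F_1(N)\ge e^{-\gamma-o(1)}$. For small $\gamma$, implication (7) with $\varepsilon=1/2$ therefore fails at a time $N\asymp S$. Here $L$ and all factors other than $S$ in (b) and (c) are polylogarithmic in $S$.

*The exponent $3/2$.* Take a complete graph on two *arms* $\{(i,\pm):1\le i\le k\}$, and join an optimum $o$ of cost $0$ to $(1,+)$ and $(1,-)$. These two solutions cost $2$, and all others cost $1$. Set $r=100k$. Then $1/n\le p\le3/n$ and $L=O(k)$. For large $k$ this gives $50k^2\le S=O(k^2)$.

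From $(i,\pm)$, with probability $k^{-5}$ the chain jumps to a uniformly chosen other non-optimal solution. Otherwise it changes $i$ by $+1$ or $-1$, with probabilities $(1+\delta)/2$ and $(1-\delta)/2$. Position $0$ means $o$, and a move beyond $k$ is a stay. From $o$ the chain moves to a uniform neighbor. On one arm $\delta=5(\log k)/k$, and on the other $\delta=0$. The arms exchange roles every $4k^2$ steps.

Let $N=8k^3$. Then $\ell=1$, and $g_N$ and $V_N$ are $O(\log k)$.

Without jumps, the walk on the biased arm is reversible for the measure $((1+\delta)/(1-\delta))^i$. The Rayleigh quotient of a constant function shows that its spectral radius is at least $1-e^{-2\delta(k-1)}\ge1-k^{-5}$. Hence $e^{-\lambda_t}\ge(1-k^{-5})^2$, and $\Lambda(N)=o(\rho N)$.

On the unbiased arm, without jumps, the expected time to reach $o$ from position $i$ is $i(2k+1-i)\le2k^2$. So in each period of $8k^2$ steps the chain succeeds with probability at least $(1-8k^{-3})/2\ge1/3$, wherever it starts. It follows that $H_2(N)\ge k\log(3/2)>0.4k$, whereas Lemma 1 gives $H_1(N)\le0.16k+o(1)$.

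Thus (7) with $\varepsilon=1/2$ fails at a time $N\asymp S^{3/2}$, although $L=o(N)$ and $g_N(1+V_N)=O(\log^2S)$. $\square$

On the problems of part (ii), $q_t=1-(t+1)^{-1/(\theta k)}$. The argument of [10] requires at least $q_t>e^{-\rho}$, and so it applies only after $S^{\theta k}=n^{\Theta(\log n)}$ steps. By Theorems 2 and 3, the true crossover time on these problems is $n^{\theta+\sigma\max(1,\theta)+o(1)}$. For $\theta<1$, we have not closed the gap of $\log^2n$ between the two theorems.

## References

[1] M. Assaf, A. Kamenev and B. Meerson. 2008. Population extinction in a time-modulated environment, arXiv:0807.4812.

[2] M. Benaïm, C. Lobry, T. Sari and É. Strickler. 2023. A note on the top Lyapunov exponent of linear cooperative systems, arXiv:2302.05874.

[3] O. Catoni. 1992. Rough large deviation estimates for simulated annealing: application to exponential schedules, *Ann. Probab.*, 20, 1109–1146.

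[4] A. Childs, E. Farhi and S. Gutmann. 2002. An example of the difference between quantum and classical random walks, *Quantum Inf. Process.*, 1, 35–43.

[5] M. Donsker and S.R.S. Varadhan. 1975. On a variational formula for the principal eigenvalue for operators with maximum principle, *Proc. Natl. Acad. Sci. USA*, 72, 780–783.

[6] A. Ferreira and J. Žerovnik. 1993. Bounding the probability of success of stochastic methods for global optimization, *Comput. Math. Appl.*, 25(10–11), 1–8.

[7] B. Fox. 1994. Random restarting versus simulated annealing, *Comput. Math. Appl.*, 27(6), 33–35.

[8] B. Hajek. 1988. Cooling schedules for optimal annealing, *Math. Oper. Res.*, 13, 311–329.

[9] S. Jacobson and E. Yücesan. 2004. Global optimization performance measures for generalized hill climbing algorithms, *J. Global Optim.*, 29, 173–190.

[10] P. Jaillet. 1986. On the convergence of simulated annealing and random-start local search algorithms for combinatorial optimization problems, working paper CERMA-86-12-3, ENPC, Paris.

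[11] I. Kontoyiannis and S. Meyn. 2026. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling, arXiv:2609.06196.

[12] I. Mironov. 2017. Rényi differential privacy, *Proc. IEEE Computer Security Foundations Symposium*, 263–275.

[13] P. Monmarché, S. Schreiber and É. Strickler. 2024. Impacts of tempo and mode of environmental fluctuations on population growth: slow- and fast-limit approximations of Lyapunov exponents for periodic and random environments, arXiv:2408.11179.

[14] L. Saloff-Coste and J. Zúñiga. 2010. Merging and stability for time inhomogeneous finite Markov chains, arXiv:1004.2296.

[15] R. Shonkwiler and E. Van Vleck. 1994. Parallel speed-up of Monte Carlo methods for global optimization, *J. Complexity*, 10, 64–95.
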